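\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\wt}{\widetilde}
\newcommand{\head}[1]{\begin{center}\textsc{#1}\end{center}}
\begin{document}

\begin{center}
{\LARGE\bf The Sharp Signal Threshold for Selecting Association Structures with High-Dimensional Clustered Binary Data}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\centerline{ABSTRACT}

\noindent This paper determines how strong an odds ratio coefficient must be in order to be selected when the marginal mean model is also unknown. Gao \& Yi (2012) obtained the oracle property for hierarchical penalized estimating equations with a fixed number of mean and association parameters. We allow $p$ mean and $q$ association covariates, with at most $d$ of each active and $d\log(n+p+q)=O(n^{1-\varepsilon})$ for some $\varepsilon>0$. Suppose that $w$ of the mean effects may be too weak to select, and that the constraints linking the two models leave at most $q_0\le q$ association covariates admissible, the mean effects that license active association covariates being sufficiently strong. We prove that the minimax signal level for selecting the association model is of order
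\[
\sqrt{(\log q_0)/n}+(w\log p)/n ,
\]
the lower bound holding for $w\le p^{1/2-c}$. The strong effects add no further term, however numerous they are. The oracle normal limit for the association parameters is attainable if and only if $w\log p=o(\sqrt n)$. When there are no weak effects, both models are selected at the optimal signal level and the joint limit of Gao \& Yi holds throughout the above range of $d$. The estimator is computed from $O(\log n)$ convex programs and needs no incoherence condition.

\head{1. Introduction}

Marginal models for clustered binary responses describe the means by one regression and the pairwise odds ratios by another. They are usually fitted by generalized estimating equations (GEE), either of first order (Liang \& Zeger, 1986) or of second order (Prentice, 1988; Carey, Zeger \& Diggle, 1993). Gao \& Yi (2012) proposed to select the covariates of both regressions by penalizing the two sets of equations in turn. Their method, HPGEE2, can respect constraints that admit a covariate to the association model only if it appears in the mean model. Their main result is that, with the SCAD penalty of Fan \& Li (2001), there is a solution that selects both models and whose nonzero components are jointly asymptotically normal. The dimensions and the coefficients are fixed in that result, and the constraints play no part in it.

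Later work allows the dimension to grow. Write $d$ for the number of active covariates. For the mean model, Wang, Zhou \& Qu (2012) treated penalized GEE with a diverging number of covariates. Ma, Wang \& Jiang (2025) allowed exponentially many covariates, with $d=o(n^{1/3})$ and signals of larger order than $\sqrt{d/n}$. Fang, Ning \& Li (2020) and Xia \& Shojaie (2022) developed debiased inference. The closest general theory is that of Gauss \& Nagler (2026), which covers penalized stepwise estimating equations. For SCAD it requires every nonzero coefficient to dominate the Euclidean estimation error, typically $\sqrt{d/n}$. Signals of order $\sqrt{(\log p)/n}$ have been treated for a single penalized loss by Loh \& Wainwright (2017) and Fan, Liu, Sun \& Zhang (2018). For a sparse second stage with an orthogonal score, Nekipelov, Semenova \& Syrgkanis (2022) bound the effect of the first stage by the square of its whole error. In our problem that square is of order $d/n$ even if the active mean covariates are known. Terms of order $d/n$ also limit unpenalized estimation. Lin et al.\ (2024) showed that roots of estimating equations need $d=o(n^{1/2})$ in general to have a centred normal limit, and that the jackknife extends the range to about $n^{2/3}$.

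These results do not say how much an unknown mean model costs in selecting the association model, or how much the constraints save. We answer both questions up to constants. The errors pass between the two models asymmetrically. Weak association effects do not disturb the mean estimator. Weak mean effects disturb the association estimator through the square of their norm. The disturbance caused by strong effects can be removed, for $d$ of any polynomial order below $n$. This leads to the threshold in the abstract, for which we prove a matching lower bound. A term of the form $d\log p/n$ is familiar from inference on one parameter in sparse Gaussian models (Ren, Sun, Zhang \& Zhou, 2015; Cai \& Guo, 2017). Here only the weak mean effects are counted. For example, let $p=q=n^2$, $d=n^{0.9}$ and $w=n^{0.7}$. The threshold is then $n^{-0.3}\log n$, whereas $\sqrt{d/n}=n^{-0.05}$ and $d/n=n^{-0.1}$.

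Section 2 sets out the model and Section 3 defines the estimator. Section 4 states the theorems, Section 5 discusses computation, and Section 6 records the limitations. The conditions, the proofs and a variance estimate are in the appendices.

\head{2. Notation and model formulation}

We observe $n$ independent and identically distributed clusters. Cluster $i$ has size $n_i\in\{2,\dots,m\}$, binary responses $Y_i=(Y_{i1},\dots,Y_{in_i})^T$, and covariates $x_{ij}\in\mathbb R^p$ and $z_{ijk}\in\mathbb R^q$ for $j<k$. We count $n_i$ among the covariates. Given all covariates of the cluster, the means $\mu_{ij}$ and the pairwise odds ratios $\phi_{ijk}$ satisfy
\begin{equation}\label{model}
\mu_{ij}=F(x_{ij}^T\beta^*),\qquad \log\phi_{ijk}=z_{ijk}^T\alpha^* .
\end{equation}
The known inverse link $F:\mathbb R\to(0,1)$ is infinitely differentiable, and $F'$ is positive and bounded. Dependence of higher order is unrestricted.

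Let $X_i$ and $Z_i$ have rows $x_{ij}^T$ and $z_{ijk}^T$. Put $D_i=\diag(X_i,Z_i)$, $\theta=(\beta^T,\alpha^T)^T$ and $\eta_i^*=D_i\theta^*$. The subscripts $\beta$ and $\alpha$ mark the two blocks of a vector or of a block diagonal matrix. We write $\|\cdot\|$ for the Euclidean or operator norm, $\iota_l$ for the $l$th coordinate vector, and $u_S$ for a subvector, padded with zeros when necessary.

A $2\times2$ table with margins $\mu,\mu'\in(0,1)$ and log odds ratio $\gamma$ has cells $\pi_{11}=\nu$, $\pi_{10}=\mu-\nu$, $\pi_{01}=\mu'-\nu$ and $\pi_{00}=1-\mu-\mu'+\nu$. Here $\nu=\nu(\mu,\mu',\gamma)$ is the unique solution of
\begin{equation}\label{or}
\sum_{y,y'}(-1)^{y+y'}\log\pi_{yy'}=\gamma .
\end{equation}
Put $\omega=(\sum_{y,y'}\pi_{yy'}^{-1})^{-1}$. By the implicit function theorem $\nu$ is smooth, with
\begin{equation}\label{nuder}
\partial\nu/\partial\gamma=\omega,\qquad \partial\nu/\partial\mu=\omega(\pi_{00}^{-1}+\pi_{10}^{-1})\in(0,1),
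\end{equation}
and symmetrically in $\mu'$.

A vector $\eta=(\eta_\beta,\eta_\alpha)$ of linear predictors determines the means $\mu=F(\eta_\beta)$, the matrix $\Lambda=\diag\{F'(\eta_\beta)\}$, and the matrix $B(\eta)$ with entries $\mu_j(1-\mu_j)$ on the diagonal and $\nu_{jk}-\mu_j\mu_k$ off it. For each cluster size, fix an infinitely differentiable function $\chi$ with values in $[0,1]$ and with compact support inside the open set where $B(\eta)$ is positive definite. Define $f=(f_\beta,f_\alpha)$ and $W$ by
\begin{gather*}
f_\beta(y,\eta)=\chi(\eta)\Lambda B^{-1}(y-\mu),\qquad
f_{\alpha,jk}(y,\eta)=\chi(\eta)\,\omega_{jk}\,(-1)^{y_j+y_k}/\pi_{jk,y_jy_k},\\
W(\eta)=\chi(\eta)\,\diag\{\Lambda B^{-1}\Lambda,\ \diag(\omega_{jk})\}.
\end{gather*}
They are set to zero off the support of $\chi$, so their derivatives of every order are bounded.

Where $\chi=1$, the blocks of $\sum_iD_i^Tf(Y_i,D_i\theta)$ are the functions $U_\beta$ and $U_\alpha$ of Gao \& Yi. Indeed, $f_{\alpha,jk}$ is then the derivative in $\gamma$ of $\log P(Y_j,Y_k)$, and hence of $\log P(Y_j\mid Y_k)$. This is the alternating logistic regression score, with the offset differentiated as well (see Kuk, 2004). If the $\eta_i^*$ lie in a fixed compact set on which $B$ is positive definite, we may take $\chi=1$ on that set. Define
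\[
U_i=D_i^Tf(Y_i,\eta_i^*),\qquad H=\E\{D_i^TW(\eta_i^*)D_i\},\qquad V=\E(U_iU_i^T).
\]

Let $\bar f_i(\eta)$ be the expectation of $f(Y_i,\eta)$ given the covariates. We shall use the identities
\begin{equation}\label{ident}
\bar f_i(\eta_i^*)=0,\qquad \nabla\bar f_i(\eta_i^*)=-W(\eta_i^*),\qquad
\bar f_{i\beta}(\eta^*_{i\beta},\eta_\alpha)=0\ \text{ for all }\eta_\alpha .
\end{equation}
For the mean block they follow from $\bar f_{i\beta}=\chi\Lambda B^{-1}(\mu_i^*-\mu)$. A component of $\bar f_{i\alpha}$ equals $\chi\omega\sum(-1)^{y+y'}\pi^*_{yy'}/\pi_{yy'}$. The sum vanishes at $\eta_i^*$, and by (\ref{or}) its gradient there is $-\nabla\gamma$. This proves (\ref{ident}). That $\nabla\bar f_i(\eta_i^*)$ is block diagonal reflects the known orthogonality of margins and odds ratios (Palmgren, 1989).

\head{3. Methodology}

\head{3.1 Objectives and issues}

Three difficulties arise when the dimension is large. First, the unpenalized estimator from which HPGEE2 starts is unavailable. We replace it by two convex lasso fits. Second, substituting an estimate into a nonlinear equation creates a bias of the order of its squared error, which may exceed both the noise and the signal. We avoid squares by multiplying the errors of independent estimates. Third, some effects may be too small to be found. If such an effect acts on two members of a cluster, omitting it from the mean model makes their responses look associated. We shall see that no method can avoid this last difficulty.

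\head{3.2 Model selection and estimation}

Let $\varepsilon$ be the exponent in Condition 3 of Appendix A. Put $K=\lceil2/\varepsilon\rceil$ and $L=\log(n+p+q)$. The derivative of the SCAD penalty is
\[
p'_\lambda(t)=\min\{\lambda,\ (a\lambda-t)_+/(a-1)\},\qquad t\ge0 .
\]
We use separate tuning parameters $\lambda_\beta$ and $\lambda_\alpha$ for the two blocks. For a set $I$ of clusters we define estimators of levels $0,\dots,K$ recursively. All splits are fixed in advance and are as even as possible.

\emph{Level $0$.} Put $\lambda_0=(L/n)^{1/2}\log n$ and split $I$ into two halves. Let $\tilde\beta$ minimize $\lambda_0\|\beta\|_1$ plus the average over the first half of
\[
\sum_j\Big\{\int_0^{x_{ij}^T\beta}F(t)\,dt-Y_{ij}x_{ij}^T\beta\Big\}.
\]
With $\tilde\mu_{ij}=F(x_{ij}^T\tilde\beta)$, let $\tilde\alpha$ minimize $\lambda_0\|\alpha\|_1$ plus the average over the second half of
\[
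\sum_{j<k}\Big\{\int_0^{z_{ijk}^T\alpha}\nu(\tilde\mu_{ij},\tilde\mu_{ik},t)\,dt-Y_{ij}Y_{ik}z_{ijk}^T\alpha\Big\}.
\]
Both problems are convex, and the estimator of level $0$ is $(\tilde\beta,\tilde\alpha)$. Here and below we take the minimizer of least norm, or zero if there is no minimizer.

\emph{Level $\ell+1$.} Split $I$ into halves $I'$ and $I''$, and put $N=|I'|$. Divide $I''$ into $K+1$ parts, and let $\theta^0,\dots,\theta^K$ be their estimators of level $\ell$. For $i\in I'$ put $\eta_i^j=D_i\theta^j$ and
\begin{equation}\label{Psi}
\Psi_i=\sum_{J\subset\{1,\dots,K\}}c_{|J|}\,\nabla^{|J|}f(Y_i,\eta_i^0)\big[\eta_i^j-\eta_i^0:j\in J\big],\qquad c_r=\frac{(K-r)!}{K!}.
\end{equation}
Here $\nabla^rf$ is the $r$th derivative in $\eta$, regarded as an $r$-linear map, and the empty set contributes $f(Y_i,\eta_i^0)$. The weights and the working responses are
\[
\wt W_i=W(\eta_i^0)+n^{-1}\mathrm{Id},\qquad \wt Y_i=\frac1K\sum_{j=1}^K\eta_i^j+\wt W_i^{-1}\Psi_i .
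\]
Start from $\theta^0$, and repeatedly replace the current value $\theta^-$ by a minimizer of
\begin{equation}\label{wls}
\frac1{2N}\sum_{i\in I'}(\wt Y_i-D_i\theta)^T\wt W_i(\wt Y_i-D_i\theta)
+\sum_{j=1}^pp'_{\lambda_\beta}(|\beta^-_j|)|\beta_j|+\sum_{l=1}^qp'_{\lambda_\alpha}(|\alpha^-_l|)|\alpha_l| .
\end{equation}
The value after $\lceil\log_2n\rceil$ replacements is the estimator of level $\ell+1$.

\emph{Final estimator.} Compute the estimator of level $K$ on the whole sample twice, exchanging $I'$ and $I''$. Let $\check\theta$ be the average of the two results, with weights $|I'|/n$. Obtain $\hat\theta$ from $\check\theta$ by setting to zero the entries with $|\check\beta_j|\le\lambda_\beta$ or $|\check\alpha_l|\le\lambda_\alpha$.

Remark 1: Placing independent estimators in the arguments of a Taylor expansion is the device of Koltchinskii \& Li (2023), and (\ref{Psi}) is a symmetrized version of it. They start from estimators whose linear functionals already have root-$n$ accuracy. We have no such estimator, and the recursion serves to produce one. The iteration (\ref{wls}) is the local linear approximation of Zou \& Li (2008). Exchanging the halves is cross-fitting (Chernozhukov et al., 2018).

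Remark 2: Constraints of the kind considered by Gao \& Yi are handled as follows. Give each association covariate at most one known \emph{parent} among the mean covariates, and suppose that its coefficient must vanish if that of its parent does. For $T\subset\{1,\dots,p\}$, let $\cA(T)$ consist of the association covariates that have no parent or have a parent in $T$. The \emph{hierarchical selector} computes $\check\beta$ on one half of the sample and puts $\hat T=\{j:|\check\beta_j|>h\}$, for a cutoff $h$. On the other half it computes $\hat\alpha$, using all mean covariates but only the association covariates in $\cA(\hat T)$. It reports $\supp(\hat\alpha)$.

\head{4. Theory}

The law of a cluster, and with it $p$, $q$ and $\theta^*$, may change with $n$. The regularity conditions, which involve a constant $M$ and the sparsity bound $d$, are in Appendix A. Define the sets of strong coefficients and the norms of the remaining ones by
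\begin{gather*}
s=\{j:|\beta_j^*|\ge(a+1)\lambda_\beta\},\qquad v=\{l:|\alpha_l^*|\ge(a+1)\lambda_\alpha\},\\
\tau_\beta=\|\beta^*_{s^c}\|,\qquad\tau_\alpha=\|\alpha^*_{v^c}\| .
\end{gather*}
A nonzero coefficient that is not strong is called weak. Let $A$ be the set of coordinates of $\theta$ corresponding to $s$ and $v$.

\begin{thm}\label{t1}
Assume Conditions 1--3. There is a constant $C_0\ge1$, depending only on $m,F,\chi,M$ and $\varepsilon$, with the following property. Suppose that $a\ge1+4M$, that $\tau_\beta+\tau_\alpha\le n^{-\varepsilon/3}$, and that
\[
n\lambda_\beta^2\ge C_0\log(2p),\qquad n\lambda_\alpha^2\ge C_0\log(2q),\qquad \sqrt n\min(\lambda_\beta,\lambda_\alpha)\to\infty .
\]
Then, with probability tending to one,
\begin{equation}\label{sup}
\|\check\beta-\beta^*\|_\infty\le\lambda_\beta/2+C_0\tau_\beta,\qquad
\|\check\alpha-\alpha^*\|_\infty\le\lambda_\alpha/2+C_0(\tau_\alpha+\tau_\beta^2).
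\end{equation}
In particular:

(a) if $\tau_\beta=0$, then $P\{\sign(\hat\beta)=\sign(\beta^*)\}\to1$;

(b) if $\tau_\alpha=0$ and $\lambda_\alpha\ge2C_0\tau_\beta^2$, then $P\{\sign(\hat\alpha)=\sign(\alpha^*)\}\to1$.
\end{thm}

The bound on $\tau_\beta+\tau_\alpha$ holds automatically for large $n$ if $a$ is fixed and both tuning parameters are $O(\sqrt{L/n})$. Part (a) therefore needs no signal condition on $\alpha^*$, and part (b) does not need the mean model to be selected correctly. We turn to the limiting distribution. For a nonrandom unit vector $u=(u_s,u_v)$ indexed by $A$, put $\sigma_u^2=u^TH_{AA}^{-1}V_{AA}H_{AA}^{-1}u$.

\begin{thm}\label{t2}
Assume the hypotheses of Theorem \ref{t1}. Suppose that either $u_s=0$ or $\tau_\beta=0$. Suppose also that either $u_v=0$, or $\tau_\alpha=0$ and $\tau_\beta=o(n^{-1/4})$. Then
\[
\sqrt n\,u^T(\hat\theta-\theta^*)_A=\frac1{\sqrt n}\sum_{i=1}^nu^TH_{AA}^{-1}U_{iA}+o_p(1).
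\]
If $\sigma_u$ is bounded away from zero, then $\sqrt n\,u^T(\hat\theta-\theta^*)_A/\sigma_u\to N(0,1)$ in distribution.
\end{thm}

Suppose that $p,q$ and $\theta^*$ are fixed and that $\chi(\eta_i^*)=1$. Any tuning parameter with $\lambda\to0$ and $\sqrt n\lambda\to\infty$ then gives $\tau_\beta=\tau_\alpha=0$ for large $n$. Theorems \ref{t1} and \ref{t2} yield for $\hat\theta$ the oracle property in Theorems 1--4 of Gao \& Yi, with the same covariance. (Their penalty terms vanish for large $n$, and their block $H_{vs}$ is zero by (\ref{ident}).) The same conclusions now hold for $d$ as large as $n^{1-\varepsilon}/L$, with signals of order $\sqrt{(\log p)/n}$ and $\sqrt{(\log q)/n}$ when $p,q\to\infty$.

The next two theorems show that the term $\tau_\beta^2$ is unavoidable, and they measure what the constraints save. Both use the following setting. The link is the logit, $\chi=1$ on $[-2,2]^3$ for clusters of size two, and $M$ exceeds an absolute constant. Parents are assigned as in Remark 2, and the first association covariate has none, as is natural for an intercept. Put
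\[
q_0=\max\{|\cA(T)|:|T|\le d\}.
\]
Without constraints $q_0=q$. If all association covariates except the first have distinct parents, then $q_0\le d+1$. For an integer $0\le w\le d$, set
\[
a=1+4M,\qquad\lambda_\beta=\{3C_0\log(2p)/n\}^{1/2},\qquad h=(a+1)\lambda_\beta(1+C_0\sqrt w).
\]
Let $\cP(w,t)$ be the class of laws that satisfy (\ref{model}) and Conditions 1--3 with the given $p,q,d$, and for which
\begin{itemize}
\item at most $w$ mean coefficients are weak;
\item every nonzero $\alpha^*_l$ satisfies $|\alpha_l^*|\ge t$, and its parent $j$, if there is one, satisfies $|\beta_j^*|\ge3h$.
\end{itemize}
We assume that $p\to\infty$, $q_0\to\infty$, and $w\le p^{1/2-c_0}$ for a fixed $c_0>0$. The last assumption is used only for the lower bounds.

\begin{thm}\label{t3}
Put $t_n=\sqrt{(\log q_0)/n}+(w\log p)/n$. There are constants $0<c<C<\infty$ such that:

(a) the hierarchical selector, tuned as in the proof, satisfies
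\[
\sup_{P\in\cP(w,Ct_n)}P\{\supp(\hat\alpha)\ne\supp(\alpha^*)\}\to0;
\]

(b) with the infimum taken over all estimators $\tilde v$ of the support,
\[
\liminf_{n\to\infty}\ \inf_{\tilde v}\sup_{P\in\cP(w,ct_n)}P\{\tilde v\ne\supp(\alpha^*)\}\ge1/2 .
\]
\end{thm}

The constraints thus replace $\log q$ by $\log q_0$, but they leave the second term unchanged. Some strength of the parents is needed for this gain. If $w\ge1$ and the parents are only required to be nonzero, the threshold is the one with $q_0=q$. We verify this after the proof of Theorem \ref{t3}, together with the fact that the order $\sqrt{(\log p)/n}$ in Theorem \ref{t1}(a) is optimal.

Finally, weak mean effects limit inference even when the association signals are large. For a law with $\alpha_1^*\neq0$, let $\sigma^2$ be the entry of $H_{vv}^{-1}V_{vv}H_{vv}^{-1}$ belonging to $\alpha_1$, with $v=\supp(\alpha^*)$. Let $\cP_1(w)$ consist of the laws in $\cP(w,1)$ with $\alpha_1^*\ne0$ and $\sigma^2\ge1/M$.

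\begin{thm}\label{t4}
There is an estimator $\tilde\alpha_1$ such that $\sqrt n(\tilde\alpha_1-\alpha_1^*)/\sigma\to N(0,1)$ in distribution along every sequence of laws from $\cP_1(w)$ if and only if $w\log p=o(\sqrt n)$.
\end{thm}

\head{5. Implementation: penalized re-weighted least squares}

The computation has two loops, as does the algorithm of Gao \& Yi.
\begin{itemize}
\item Outer loop: pass from one level to the next by forming $\wt W_i$ and $\wt Y_i$. The derivatives in (\ref{Psi}) are taken in at most $m(m+1)/2$ linear predictors, so no derivative array of dimension $p$ or $q$ is formed.
\item Inner loop: solve (\ref{wls}). Since $\wt W_i$ is block diagonal, the problem separates into a weighted lasso for $\beta$ and another for $\alpha$. Each is a convex quadratic program that is bounded below, and so has a solution.
\end{itemize}
The recursion uses $2(K+1)^K$ estimators of level $0$ and fewer estimators of higher levels. For fixed $\varepsilon$, the total is therefore $O(\log n)$ convex programs. The theorems concern the output of this computation, so no root has to be chosen among several.

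\head{6. Conclusion}

We have extended the oracle property for mean and association structures to nearly linear sparsity, and we have found the order of the signal needed to select the association structure. The results have limits. They concern a corrected estimator rather than HPGEE2 itself, and they assume bounded cluster sizes and sub-Gaussian covariates. The tuning depends on $M$ and $\varepsilon$, and in Theorem \ref{t3} also on $w$ and $q_0$. The number of subsamples is large, so the construction shows what is attainable, and we make no numerical claim for it. We have not determined the threshold when $w$ is close to or above $\sqrt p$, nor the weakest sufficient condition on the parents.

\head{Appendix A}

The quantities $m$, $F$, $\chi$, $M\ge1$ and $\varepsilon\in(0,1)$ do not depend on $n$. The regularity conditions are as follows.

1) $\E\exp(\|D_iu\|^2/M^2)\le2$ for every unit vector $u\in\mathbb R^{p+q}$.

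2) The smallest eigenvalue of $H$ is at least $1/M$.

3) Each of $\beta^*$ and $\alpha^*$ has at most $d$ nonzero entries, where $d\ge1$ and $dL=O(n^{1-\varepsilon})$.

If $\chi(\eta_i^*)=1$ almost surely, Condition 2 amounts to a lower bound on the eigenvalues of $\E X_i^TX_i$ and $\E Z_i^TZ_i$. The two sets of covariates may overlap.

\head{Appendix B: proof of the theorems}

We abbreviate ``with probability tending to one'' to w.h.p., and we take $n$ large. Until the proof of Theorem \ref{t3}, the constants $c$ and $C$ depend only on $m,F,\chi,M$ and $\varepsilon$. In particular they do not depend on $C_0$. Put
\[
\delta=n^{-\varepsilon/3},\qquad\rho=n^{-\varepsilon/4}.
\]
Then $\lambda_0\sqrt d=o(\delta)$ and $n^{-1}\le\rho^K\le n^{-1/2}$. Every subsample in the construction has at least $cn$ clusters. For arrays of vectors indexed by a subsample of size $N$, write $\langle b,b'\rangle=N^{-1}\sum_ib_i^Tb_i'$ and $\|b\|_N=\langle b,b\rangle^{1/2}$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. We use the inequalities of Hoeffding, Bernstein, Efron--Stein and Fano, and symmetrization and contraction, in their standard forms (Boucheron, Lugosi \& Massart, 2013; Wainwright, 2019).

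The first three lemmas adapt known arguments: those of Loh \& Wainwright (2012) for the design, of Negahban et al.\ (2012) for the lasso, and of Zhang (2010) and Huang \& Zhang (2012) for the reweighting. Lemma \ref{l4} is the main step.

\begin{lem}\label{l1}
There is $R_\beta$ with $R_\beta^2\ge cn/\log(2p)$ such that, on any one of the subsamples, w.h.p.
\begin{equation}\label{up}
\|Xu\|_N\le C(\|u\|+\|u\|_1/R_\beta)\quad\text{for all }u .
\end{equation}
Suppose that $\theta^0$ is independent of the subsample and that $\|\theta^0-\theta^*\|\le C\delta$ w.h.p. Put $G=N^{-1}\sum_iD_i^T\wt W_iD_i$ and $\kappa=1/(2M)$. Then w.h.p.
\begin{equation}\label{low}
u^TG_\beta u\ge\kappa\|u\|^2\quad\text{whenever }\|u\|_1\le R_\beta\|u\| .
\end{equation}
The same statements hold for $Z$ and $G_\alpha$, with $R_\alpha^2\ge cn/\log(2q)$. Moreover $\|G_{AA}-H_{AA}\|=o_p(1)$.
\end{lem}

\begin{proof}
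Condition on $\theta^0$. Since $W$ is Lipschitz, Condition 1 and H\"older's inequality give $\|\E G-H\|\le C\delta$. For a unit vector $u$, the summands of $u^TG_\beta u$ have bounded sub-exponential norm.

Let $k=\lfloor c_1n/\log(2p)\rfloor$. Take a $1/4$-net of the unit sphere on each support of size $\min(2k,p)$. There are at most $(9p)^{2k}$ points in all. If $c_1$ is small, Bernstein's inequality and a union bound show that w.h.p.\ every principal submatrix of $G_\beta-\E G_\beta$ of order at most $2k$ has norm at most $1/(16M)$.

Now split an arbitrary $u$ into blocks of $k$ entries, in decreasing order of magnitude. The norms of the blocks sum to at most $\|u\|+\|u\|_1/\sqrt k$. Hence
\[
|u^T(G_\beta-\E G_\beta)u|\le(\|u\|+\|u\|_1/\sqrt k)^2/(16M).
\]
With $R_\beta=\sqrt k$, Condition 2 gives (\ref{low}). The same argument with identity weights gives (\ref{up}), and the association block is treated identically. A net on the single support $A$ gives $\|(G-\E G)_{AA}\|=O_p(\sqrt{d/n})$.
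\end{proof}

In each block, Condition 3 and the hypotheses of Theorem \ref{t1} give
\begin{equation}\label{R}
\sqrt d=o(R),\qquad \lambda R\ge c .
\end{equation}

\begin{lem}\label{l2}
An estimator of level $0$ is w.h.p.\ within $C\lambda_0\sqrt d\le\delta$ of $\theta^*$.
\end{lem}

\begin{proof}
We treat $\tilde\beta$ first, and then $\tilde\alpha$ conditionally on a value of $\tilde\beta$ with $\|\tilde\beta-\beta^*\|\le C\lambda_0\sqrt d$. Both losses have the form
\[
\mathcal L(b)=N^{-1}\sum_{i,l}\Big\{\int_0^{g_{il}^Tb}\psi_{il}(t)\,dt-y_{il}g_{il}^Tb\Big\},
\]
where $\psi_{il}$ is increasing, $y_{il}$ is binary, and the $g_{il}^T$ are the rows of $X_i$ or of $Z_i$. Let $b^*$ be the true coefficient vector and $\bar y_{il}$ the conditional mean of $y_{il}$.

By a sub-Gaussian union bound, $\|N^{-1}\sum(y_{il}-\bar y_{il})g_{il}\|_\infty\le\lambda_0/4$ w.h.p. The difference $\psi_{il}(g_{il}^Tb^*)-\bar y_{il}$ is zero in the first problem. In the second it is at most $C\|X_i(\tilde\beta-\beta^*)\|$ in absolute value, by (\ref{nuder}). Its empirical norm is therefore w.h.p.\ at most $C\lambda_0\sqrt d$, by Chebyshev's inequality. From (\ref{up}) and $\sqrt d=o(R)$ we obtain
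\[
|\nabla\mathcal L(b^*)^Tu|\le\lambda_0\|u\|_1/2+C\lambda_0\sqrt d\,\|u\|\quad\text{for all }u .
\]
Let $\Phi(u)$ be the increase of the penalized objective from $b^*$ to $b^*+u$, and put $\mathcal B(u)=\mathcal L(b^*+u)-\mathcal L(b^*)-\nabla\mathcal L(b^*)^Tu\ge0$. Since $\|b^*+u\|_1-\|b^*\|_1\ge\|u\|_1-2\sqrt d\|u\|$,
\begin{equation}\label{Phi}
\Phi(u)\ge\mathcal B(u)+\lambda_0\|u\|_1/2-C_1\lambda_0\sqrt d\,\|u\| .
\end{equation}
Thus $\Phi(u)>0$ outside the cone $\|u\|_1\le2C_1\sqrt d\|u\|$.

Let $\Gamma_i$ be the indicator that $\eta_i^*\in\supp\chi$ and, in the second problem, also that $\|X_i(\tilde\beta-\beta^*)\|\le1$. The latter event has probability tending to one. By Conditions 1 and 2 and the Cauchy--Schwarz inequality, $\E\,\Gamma_i\sum_l(g_{il}^Tu)^2\ge c$ for all unit $u$. Fourth moments are bounded, so for a large constant $C_2$ the quantity
\[
S(u)=N^{-1}\sum_{i,l}\Gamma_i\min\{(g_{il}^Tu)^2,C_2^2\}
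\]
has mean at least $c/2$. Apply symmetrization and contraction for each $l$, treating absent rows as zero. The expected supremum of $|S-\E S|$ over the unit vectors in the cone is then at most $C\sqrt{dL/n}\to0$. So w.h.p.\ $S\ge c/4$ on those vectors.

When $\Gamma_i=1$, compactness and (\ref{nuder}) show that $\psi'_{il}$ is bounded below by a positive constant within distance one of $g_{il}^Tb^*$. Hence, for $u$ in the cone with $0<\|u\|\le1/C_2$,
\[
\mathcal B(u)\ge c'N^{-1}\sum_{i,l}\Gamma_i\min\{(g_{il}^Tu)^2,1\}\ge c'\|u\|^2S(u/\|u\|)\ge c''\|u\|^2 .
\]
By (\ref{Phi}), $\Phi>0$ on the sphere of radius $2C_1\lambda_0\sqrt d/c''$. Since $\Phi$ is convex and $\Phi(0)=0$, minimizers exist and lie inside that sphere.
\end{proof}

\begin{lem}\label{l3}
Let $G$ be positive semidefinite. For $t\ge1$, let $b^t$ minimize
\[
\tfrac12b^TGb-g^Tb+\sum_jp_\lambda'(|b_j^{t-1}|)|b_j| .
\]
Let $b^\circ$ have support $S$, with $|S|\le d$ and $|b_j^\circ|\ge a\lambda$ on $S$. Suppose that $\kappa(a-1)\ge2$, that $u^TGu\ge\kappa\|u\|^2$ whenever $\|u\|_1\le R\|u\|$, and that
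\begin{equation}\label{grad}
|(g-Gb^\circ)^Tu|\le E_0\|u\|+\lambda\|u_{S^c}\|_1/2\quad\text{for all }u .
\end{equation}
Put $r_0=\max(\|b^0-b^\circ\|,2E_0/\kappa)$. If $\sqrt d+2\kappa r_0/\lambda\le R$, then $\|b^t-b^\circ\|\le2E_0/\kappa+2^{-t}r_0$.
\end{lem}

\begin{proof}
Write $u=b^t-b^\circ$, $u^-=b^{t-1}-b^\circ$ and $\zeta_j=p'_\lambda(|b_j^{t-1}|)$. Assume inductively that $\|u^-\|\le r_0$. Multiplying the optimality condition for $b^t$ by $u$ and using (\ref{grad}) gives
\[
u^TGu+\frac\lambda2\|u_{S^c}\|_1\le E_0\|u\|+\sum_{j\in S}\zeta_j|u_j|+\sum_{j\notin S}(\lambda-\zeta_j)|u_j| .
\]
The function $p'_\lambda$ has Lipschitz constant $1/(a-1)\le\kappa/2$. Also $p'_\lambda(|b_j^\circ|)$ equals $0$ on $S$ and $\lambda$ off $S$. The right side is therefore at most $E_1\|u\|$, where $E_1=E_0+\kappa\|u^-\|/2\le\kappa r_0$. It follows that $\|u\|_1\le(\sqrt d+2E_1/\lambda)\|u\|\le R\|u\|$, and then that $\kappa\|u\|^2\le E_1\|u\|$. So $\|u\|\le E_0/\kappa+\|u^-\|/2\le r_0$. Iterating this inequality proves the lemma.
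\end{proof}

The next lemma splits the error into two parts. The first is of order $n^{-1/2}$ in each fixed direction, although its norm may be much larger. The second is small in norm.

\begin{lem}\label{l4}
Assume the hypotheses of Theorem \ref{t1}, with $C_0$ sufficiently large. Every estimator of level $\ell\le K$ in the construction can be written as $\theta^*+\xi+e$. Here $\xi$ and $e$ depend only on the clusters used by that estimator, $\xi$ vanishes off $A$,
\begin{equation}\label{P1}
\|u^T\xi\|_{\psi_2}\le C\|u\|/\sqrt n\quad\text{for every fixed }u,
\end{equation}
and w.h.p.
\begin{equation}\label{P2}
\|e_\beta\|\le C(\tau_\beta+\rho^\ell\delta),\qquad\|e_\alpha\|\le C(\tau_\alpha+\tau_\beta^2+\rho^\ell\delta).
\end{equation}
\end{lem}

\begin{proof}
For $\ell=0$ take $\xi=0$ and use Lemma \ref{l2}. Assume the result for some $\ell<K$, and consider an estimator of level $\ell+1$. Its inputs have errors $\Delta^j=\theta^j-\theta^*=\xi^j+e^j$, $0\le j\le K$. The pairs $(\xi^j,e^j)$ are independent of one another and of the clusters in $I'$. By (\ref{P1}), $\E\|\xi^j\|^2\le Cd/n=o(\delta^2)$.

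\emph{Step 1: a good event.} Let $\cF$ be the $\sigma$-field generated by the clusters in $I''$ and the covariates in $I'$. Let $\cE\in\cF$ be the event on which the following hold.
\begin{itemize}
\item[(i)] The bounds (\ref{up}) and (\ref{low}) hold on $I'$ for both blocks.
\item[(ii)] Every $e^j$ satisfies (\ref{P2}), and $\|\xi^j\|\le\delta$. In particular $\|e^j\|\le C\delta$.
\item[(iii)] For all $j$ and all $i\in I'$, $\|D_i\xi^j\|\le\rho$ and $\|D_ie^j\|\le\rho$.
\item[(iv)] $N^{-1}\sum_i\|D_iu\|^4\le C\|u\|^4$ whenever $u$ is one block of $\xi^j$, $e^j$ or $\theta^*_{A^c}$, padded with zeros.
\end{itemize}
Given inputs satisfying (ii), Condition 1 shows that (iii) fails with probability at most $Cn\exp(-c\rho^2/\delta^2)$. By Chebyshev's inequality, (iv) fails with probability $O(1/n)$. Together with Lemma \ref{l1}, this gives $P(\cE)\to1$.

\emph{Step 2: expansion at the true value.} Let $\cT$ be the Taylor polynomial of degree $K$ of $f(Y_i,\cdot)$ at $\eta_i^0$. For any point $\eta$, consider
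\[
\sum_Jc_{|J|}\nabla^{|J|}\cT(\eta)[\eta_i^j-\eta:j\in J].
\]
As a function of $\eta_i^1,\dots,\eta_i^K$, it is symmetric and is affine in each argument. It equals $\cT(t)$ when all arguments equal $t$, because $\binom Krc_r=1/r!$. By polarization these properties determine the function, which is the polar form of $\cT$ (Ramshaw, 1989). So the expression does not depend on $\eta$.

At $\eta=\eta_i^0$ it equals $\Psi_i$. We evaluate it instead at $\eta=\eta_i^*$ and use
\[
\|\nabla^r\cT(\eta_i^*)-\nabla^rf(Y_i,\eta_i^*)\|\le C\|D_i\Delta^0\|^{K+1-r},\qquad 0\le r\le K.
\]
This gives, for every value of $Y_i$,
\begin{equation}\label{exp}
\Psi_i=\sum_Jc_{|J|}\nabla^{|J|}f(Y_i,\eta_i^*)[D_i\Delta^j:j\in J]+\mathrm{Rem}_i,
\end{equation}
with $\|\mathrm{Rem}_i\|\le C\max_{0\le j\le K}\|D_i\Delta^j\|^{K+1}$.

Put $r_i=\wt W_i(\wt Y_i-D_i\theta_A^*)$. By (\ref{ident}) and (\ref{exp}),
\begin{equation}\label{mean}
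\begin{split}
\E(r_i\mid\cF)={}&\wt W_iD_i\theta^*_{A^c}+\frac1K\sum_{j=1}^K\{\wt W_i-W(\eta_i^*)\}D_i\Delta^j\\
&+\sum_{|J|\ge2}c_{|J|}\nabla^{|J|}\bar f_i(\eta_i^*)[D_i\Delta^j:j\in J]+\E(\mathrm{Rem}_i\mid\cF).
\end{split}
\end{equation}
Substitute $\Delta^j=\xi^j+e^j$, $1\le j\le K$, in the two sums and expand. Let $r_i'$ be the sum of the resulting terms that contain at least one factor $D_i\xi^j$. Let $r_i''$ be the rest of (\ref{mean}). Then
\[
r_i=r_i^\circ+r_i'',\qquad\text{where}\quad r_i^\circ=\Psi_i-\E(\Psi_i\mid\cF)+r_i' .
\]

\emph{Step 3: the part $r''$ is small in norm.} Work on $\cE$. The matrices $\wt W_i$ and $\wt W_i-W(\eta_i^*)$ are block diagonal, with norms at most $C$ and $C\rho$ respectively. The remainder has empirical norm at most $C\rho^K\delta$.

Consider a term $\nabla^{|J|}\bar f_i(\eta_i^*)[D_ie^j:j\in J]$ with $|J|\ge2$. By (iii), (iv) and the Cauchy--Schwarz inequality, its empirical norm is at most $C\max_j\|e^j\|^2$. For its mean block we use a different bound. By the last identity in (\ref{ident}), the derivatives of $\bar f_{i\beta}$ taken only in association directions vanish at $\eta_i^*$. Every surviving product thus contains a factor $X_ie_\beta^j$ and at least one further factor, and the empirical norm is at most $C\rho\max_j\|e_\beta^j\|$. Since $\delta\le\rho\le1$ and $\ell+1\le K$, we conclude that
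\begin{equation}\label{r2}
\begin{split}
\|r''_\beta\|_N&\le C\big(\tau_\beta+\rho\max_j\|e_\beta^j\|+\rho^K\delta\big)\le C(\tau_\beta+\rho^{\ell+1}\delta),\\
\|r''_\alpha\|_N&\le C\big(\tau_\alpha+\rho\max_j\|e_\alpha^j\|+\max_j\|e^j\|^2+\rho^K\delta\big)\le C(\tau_\alpha+\tau_\beta^2+\rho^{\ell+1}\delta).
\end{split}
\end{equation}

\emph{Step 4: the part $r^\circ$ is small in each direction.} Write $f_i^*=f(Y_i,\eta_i^*)$. Let $b$ be an array that depends only on $\theta^0$ and the covariates in $I'$, with $\|b\|_N\le C$ on $\cE$. We claim that
\begin{equation}\label{weak}
\|1_\cE\langle b,f^*\rangle\|_{\psi_2}\le C/\sqrt n,\qquad
\|1_\cE\langle b,r^\circ-f^*\rangle\|_{\psi_2}\le C\rho/\sqrt n .
\end{equation}
Given $\cF$, the $f_i^*$ are independent, centred and bounded. So are the vectors $\Psi_i-\E(\Psi_i\mid\cF)-f_i^*$, and by (\ref{exp}) their norms are at most $C\rho$ on $\cE$. Hoeffding's inequality gives the required bounds for these two arrays.

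It remains to treat $r'$. It is a sum of a bounded number of terms $\Xi_iD_i\xi^j$ with $j\ge1$. Each index occurs at most once in a product in (\ref{mean}). Hence the matrices $\Xi_i$ depend only on the covariates in $I'$ and on the pairs $(\xi^{j'},e^{j'})$ with $j'\ne j$. On $\cE$ they satisfy $\|\Xi_i\|\le C\rho$. The contribution of such a term to $\langle b,r'\rangle$ is $g^T\xi_A^j$, where
\[
g=N^{-1}\sum_iD_{iA}^T\Xi_i^Tb_i
\]
and $D_{iA}$ consists of the columns of $D_i$ in $A$. The vector $g$ is independent of $\xi^j$. By (\ref{up}) and (\ref{R}), $\|g\|\le C\rho$ on $\cE$. Therefore
\[
1_\cE|g^T\xi_A^j|\le1\{\|g\|\le C\rho\}\,|g^T\xi_A^j| .
\]
Applying (\ref{P1}) conditionally on $g$ bounds the $\psi_2$ norm of the right side by $C\rho/\sqrt n$. This proves (\ref{weak}).

\emph{Step 5: the new decomposition.} On $\cE$ define
\begin{equation}\label{xi}
\xi_A=G_{AA}^{-1}N^{-1}\sum_iD_{iA}^Tr_i^\circ,\qquad\xi_{A^c}=0,
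\end{equation}
and put $\xi=0$ off $\cE$. An inverse is read as zero where it does not exist. On $\cE$ we have $\|G_{AA}^{-1}\|\le1/\kappa$. For a unit vector $u$, (\ref{weak}) with $b_i=D_{iA}G_{AA}^{-1}u_A$ shows that $\xi$ satisfies (\ref{P1}).

Put $\theta^\circ=\theta_A^*+\xi$. The negative gradient of the quadratic part of (\ref{wls}) at $\theta^\circ$ is
\[
g^\circ+N^{-1}\sum_iD_i^Tr_i'',\qquad\text{where}\quad g^\circ=N^{-1}\sum_iD_i^Tr_i^\circ-G\xi .
\]
On $\cE$ we have $g_A^\circ=0$. For $l\notin A$ we have $g_l^\circ=\langle b,r^\circ\rangle$, with $b_i=D_i\iota_l-D_{iA}G_{AA}^{-1}G_{Al}$. By (\ref{up}), $\|G_{Al}\|\le C$ and $\|b\|_N\le C$, so (\ref{weak}) applies again. A union bound gives
\[
P\big(\cE\cap\{\max(\|g_\beta^\circ\|_\infty,\|\xi_\beta\|_\infty)>\lambda_\beta/4\}\big)\le4p\exp(-cn\lambda_\beta^2).
\]
This tends to zero if $C_0\ge2/c$. The same holds for the association block.

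We now apply Lemma \ref{l3} to the mean block, with $b^\circ=\beta^\circ$ and $S=s$. W.h.p.\ $|\beta_j^\circ|\ge a\lambda_\beta$ on $s$. By (\ref{up}) and (\ref{R}),
\[
|\langle Xu,r_\beta''\rangle|\le C\|r_\beta''\|_N\big(2\|u\|+\|u_{s^c}\|_1/R_\beta\big),
\]
and $\|r_\beta''\|_N/R_\beta\le C\delta/R_\beta=o(\lambda_\beta)$. So (\ref{grad}) holds with $E_0=C\|r_\beta''\|_N$. Also $r_0\le C\delta$ w.h.p., so (\ref{R}) gives $\sqrt d+2\kappa r_0/\lambda_\beta=o(R_\beta)$. Finally, $\kappa(a-1)\ge2$ by the assumption on $a$.

The mean block of the output is therefore within $C(\|r_\beta''\|_N+\delta/n)$ of $\beta^\circ$. In the same way, its association block is within $C(\|r_\alpha''\|_N+\delta/n)$ of $\alpha^\circ$. Define $e$ as the output minus $\theta^*+\xi=\theta^\circ+\theta^*_{A^c}$. Then (\ref{r2}) and $n^{-1}\le\rho^K$ give (\ref{P2}) at level $\ell+1$. There are only $K$ levels, so one choice of $C_0$ serves for all of them.
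\end{proof}

\noindent\textbf{Proof of Theorem \ref{t1}}
\begin{proof}
Apply Lemma \ref{l4} to the two estimators of level $K$ and average. This gives $\check\theta=\theta^*+\xi+e$, where (\ref{P1}) and (\ref{P2}) hold with $\ell=K$. A union bound shows that w.h.p.\ $\|\xi_\beta\|_\infty\le\lambda_\beta/4$ and $\|\xi_\alpha\|_\infty\le\lambda_\alpha/4$. The term $\rho^K\delta$ is $o(n^{-1/2})$, which is of smaller order than both tuning parameters. Enlarging $C_0$ if necessary, we obtain (\ref{sup}).

In cases (a) and (b), every coordinate of the relevant block has error at most $\lambda$, and its nonzero coefficients have size at least $(a+1)\lambda>2\lambda$. Thresholding at $\lambda$ therefore recovers the signs.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t2}}
\begin{proof}
If $\tau_\beta=o(n^{-1/4})$, then $\lambda_\alpha\ge2C_0\tau_\beta^2$ for large $n$. So Theorem \ref{t1} gives $u^T\hat\theta_A=u^T\check\theta_A$ w.h.p.

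Consider either estimator of level $K$. By (\ref{P2}) and the assumptions on $u$, we have $u^Te_A=o_p(n^{-1/2})$. By (\ref{weak}) and (\ref{xi}),
\[
u^T\xi_A=\langle D_AG_{AA}^{-1}u,f^*\rangle+o_p(n^{-1/2}).
\]
By Lemma \ref{l1}, the $\cF$-measurable array $D_A(G_{AA}^{-1}-H_{AA}^{-1})u$ has empirical norm $o_p(1)$. Chebyshev's inequality given $\cF$ shows that replacing $G_{AA}$ by $H_{AA}$ changes the right side by $o_p(n^{-1/2})$. Hence
\[
u^T\xi_A=N^{-1}\sum_{i\in I'}u^TH_{AA}^{-1}U_{iA}+o_p(n^{-1/2}).
\]
The weighted average over the two halves is the stated expansion. Its summands are independent and centred, with variance $\sigma_u^2$ and bounded fourth moments. Lyapunov's theorem completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t3}}
\begin{proof}
Constants may now depend on $C_0$ and $c_0$ as well.

\emph{Upper bound.} Theorem \ref{t1} holds along every sequence of models satisfying its hypotheses, and so it holds uniformly over them. Each half of the sample has at least $n/3$ clusters. We use the given $\lambda_\beta$ on both halves.

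On the first half take $\lambda_\alpha=\{3C_0\log(2q)/n\}^{1/2}$. Then $\tau_\beta\le(a+1)\lambda_\beta\sqrt w$ and $\tau_\alpha\le(a+1)\lambda_\alpha\sqrt d$, and both are $O(n^{-\varepsilon/2})$. By (\ref{sup}), w.h.p.\ $\|\check\beta-\beta^*\|_\infty\le h$. On this event $\hat T\subset\supp(\beta^*)$, and $\hat T$ contains the parents of all active association covariates. Hence $\supp(\alpha^*)\subset\cA(\hat T)$ and $|\cA(\hat T)|\le q_0$.

Condition on such a value of $\hat T$. The model restricted to $\cA(\hat T)$ is correct and satisfies Conditions 1--3 with the same $M$. On the second half take
\[
\lambda_\alpha=\{3C_0\log(2q_0)/n\}^{1/2}+2C_0(a+1)^2w\lambda_\beta^2 .
\]
Then $\lambda_\alpha\ge2C_0\tau_\beta^2$, and $(a+1)\lambda_\alpha\le Ct_n$ for a suitable $C$. On $\cP(w,Ct_n)$ we thus have $\tau_\alpha=0$, and Theorem \ref{t1}(b) proves (a).

\emph{The design for the lower bounds.} All clusters have size two. Both members have the same mean covariate $x$, which is a vector of $p$ independent symmetric signs. The association covariate is $z=(1,z_2,\dots,z_q)^T$, where the $z_l$ are further independent symmetric signs. Condition 1 holds with an absolute constant, and $\E D_i^TD_i\succeq\mathrm{Id}$.

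In all the laws below, $\|\beta^*\|\to0$ and $|z^T\alpha^*|\le2$. Thus $\eta_i^*\in[-2,2]^3$ with probability tending to one. On that cube the eigenvalues of $W$ exceed an absolute positive constant. By the Cauchy--Schwarz inequality, Condition 2 also holds with an absolute constant.

\emph{The term $(w\log p)/n$.} Let $w\ge1$. We use a mixture over sparse vectors, as in Ingster, Tsybakov \& Verzelen (2010), and choose the odds ratio of a competing law so that the marginal law of the responses is the same. Put
\[
b^2=\frac{\log(p/w^2)}{16n},\qquad\tau^2=wb^2 .
\]
Then $\tau\to0$ and $\tau^2\ge c_0(w\log p)/(8n)$. Fix $\gamma\in\{0,1\}$. For $T\subset\{1,\dots,p\}$ with $|T|=w$, let $P_T$ be the law with $\beta^*=\beta^{(T)}=b\sum_{j\in T}\iota_j$ and $\alpha^*=\gamma\iota_1$.

For $y\in\{0,1\}^2$, write $\pi_y(t)$ for the cells of the table with log odds ratio $\gamma$ and both margins equal to $F(t)$. Equation (\ref{or}) becomes
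\[
\pi_{10}+(e^\gamma-1)\pi_{10}^2=\tfrac14-\{F(t)-\tfrac12\}^2 .
\]
For $0\le\pi_{10}\le1/2$, the derivative of the left side in $\pi_{10}$ lies in $[1,e]$. Hence $\pi_{10}(0)-\pi_{10}(t)$ lies between $e^{-1}\{F(t)-1/2\}^2$ and $\{F(t)-1/2\}^2$. Now $\{F(t)-1/2\}^2=t^2/16+O(t^4)$ uniformly in $t$, and $x^T\beta^{(T)}$ has variance $\tau^2$ and fourth moment at most $3\tau^4$. It follows that
\[
c\tau^2\le\pi_{10}(0)-\E\pi_{10}(x^T\beta^{(T)})\le C\tau^2 .
\]
The expectation does not depend on $T$. Also $\pi_{10}(0)=1/\{2(1+e^{\gamma/2})\}$. Define $\gamma'$ by $1/\{2(1+e^{\gamma'/2})\}=\E\pi_{10}(x^T\beta^{(T)})$. Then
\begin{equation}\label{gap}
c\tau^2\le\gamma'-\gamma\le C\tau^2 .
\end{equation}

Let $P_0$ be the law with $\beta^*=0$ and $\alpha^*=\gamma'\iota_1$, and let $\pi_y^0$ be its cells. They are at least $1/8$, because $0\le\gamma'\le2$. By symmetry $\E F(x^T\beta^{(T)})=1/2$, so the choice of $\gamma'$ gives $\E\pi_y(x^T\beta^{(T)})=\pi_y^0$ for all four cells. Consequently
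\[
\int\frac{dP_T}{dP_0}\frac{dP_{T'}}{dP_0}\,dP_0
=1+\sum_y\frac{\mathrm{cov}\{\pi_y(x^T\beta^{(T)}),\pi_y(x^T\beta^{(T')})\}}{\pi_y^0}.
\]
Given the coordinates of $x$ in $T\cap T'$, the two variables in a covariance are independent. The covariance therefore equals that of their conditional means. By (\ref{nuder}) and $F'\le1/4$, each $\pi_y$ has Lipschitz constant at most $1/2$. Changing one sign thus changes a conditional mean by at most $b$. By the Efron--Stein inequality, each conditional mean has variance at most $|T\cap T'|b^2/4$. So the integral is at most $1+8b^2|T\cap T'|$.

Let $\bar P$ be the average over $T$ of the $n$-fold products $P_T^n$, and let $T,T'$ be independent and uniform. The variable $|T\cap T'|$ is hypergeometric. Its moment generating function is at most that of a binomial variable with parameters $w$ and $w/p$ (Hoeffding, 1963, Theorem 4). Since $e^{8nb^2}=\sqrt p/w$,
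\begin{equation}\label{chi}
\int\Big(\frac{d\bar P}{dP_0^n}\Big)^2dP_0^n\le\E\Big(\frac{\sqrt p}w\Big)^{|T\cap T'|}\le(1+p^{-1/2})^w\to1 .
\end{equation}
Hence the total variation distance between $\bar P$ and $P_0^n$ tends to zero.

Take $\gamma=0$. The association support is empty under every $P_T$ and equals $\{1\}$ under $P_0$. By (\ref{gap}), all these laws belong to $\cP(w,t)$ when $t\le c(w\log p)/n$. By (\ref{chi}), every selector errs with probability at least $1/2-o(1)$ under one of them.

\emph{The term $\sqrt{(\log q_0)/n}$.} Choose $T$ with $|T|\le d$ and $|\cA(T)|=q_0$. Group the members of $\cA(T)$ by their parent, with one group for those that have none. There are at most $d+1\le n$ nonempty groups. Keep the $\lceil n^{\varepsilon/2}\rceil$ largest, or all of them if there are fewer. The number $Q$ of covariates kept is at least $\min(q_0,n^{\varepsilon/2})$ and at least $q_0/n$. Considering the cases $q_0\le n^2$ and $q_0>n^2$ gives $Q\ge q_0^{\varepsilon/4}$.

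Set $\beta_j^*=3h$ for the parents of the groups kept, and $\beta_j^*=0$ otherwise. No mean coefficient is weak. Since $h^2=O(n^{-\varepsilon})$, we have $\|\beta^*\|\to0$. Consider the $Q$ laws with $\alpha^*=b\iota_l$, where $l$ runs over the covariates kept and now $b^2=(\log Q)/(8n)\to0$. They belong to $\cP(w,b)$ and have distinct association supports.

By (\ref{nuder}), $|\partial\log\pi_y/\partial\gamma|=\omega/\pi_y\le1$. For one cluster, the likelihood ratio of each law to the law with the same $\beta^*$ and $\alpha^*=0$ thus lies in $[e^{-b},e^b]$. The Kullback--Leibler divergence is at most $(e^b-1)^2\le4b^2$. By Fano's inequality, the average error probability of any selector is at least
\[
1-\frac{4nb^2+\log2}{\log Q}\to\frac12 .
\]
Here $b\ge c\sqrt{(\log q_0)/n}$. For each $n$, use the construction that corresponds to the larger term of $t_n$. This proves (b).
\end{proof}

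We now verify the two comments that follow Theorem \ref{t3}. Suppose that $w\ge1$ and that parents need only be nonzero. Run the Fano argument with $\beta^*=0$ and all $q$ association covariates. Then give the parent of covariate $l$, if it has one, the coefficient $n^{-2}$ in the $l$th law. This changes the law of the sample by $O(1/n)$ in total variation, so the lower bound holds with $q$ in place of $q_0$. The matching upper bound follows by ignoring the constraints. For the second comment, take $w=1$ in (\ref{chi}). It shows that a single mean coefficient of size $\{(\log p)/(16n)\}^{1/2}$ cannot be detected.

\medskip
\noindent\textbf{Proof of Theorem \ref{t4}}
\begin{proof}
Suppose that $w\log p=o(\sqrt n)$. Compute $\hat\alpha$ on the whole sample with $\lambda_\alpha=\{3C_0\log(2q)/n\}^{1/2}$. On $\cP_1(w)$ we have $\tau_\beta^2=o(n^{-1/2})$, and $\tau_\alpha=0$ for large $n$. Theorem \ref{t2} gives the normal limit for $\hat\alpha_1$.

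Otherwise, pass to a subsequence on which $(w\log p)/\sqrt n$ is bounded away from zero. Use the laws $P_T$ and $P_0$ of the preceding proof with $\gamma=1$. For each of them $\sigma^2=\E(\chi^2\omega)/\{\E(\chi\omega)\}^2$. This is bounded above, and by the Cauchy--Schwarz inequality it is at least $1/\E\omega\ge16$. So these laws belong to $\cP_1(w)$.

Suppose that $\tilde\alpha_1$ had the stated property. Then $P_T^n(\tilde\alpha_1\le1)\to1/2$ along every sequence of sets $T$, and hence uniformly in $T$. Thus $\bar P(\tilde\alpha_1\le1)\to1/2$. By (\ref{gap}), $\sqrt n(\gamma'-1)/\sigma$ is bounded away from zero, so $\limsup P_0^n(\tilde\alpha_1\le1)<1/2$. This contradicts (\ref{chi}).
\end{proof}

\head{Appendix C: variance estimate}

Take $I'$, $\theta^0$ and $G$ from either estimator of level $K$, and define
\[
\hat H=G,\qquad\hat V=N^{-1}\sum_{i\in I'}D_i^Tf(Y_i,\eta_i^0)f(Y_i,\eta_i^0)^TD_i .
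\]
Lemma \ref{l1} gives $\|\hat H_{AA}-H_{AA}\|=o_p(1)$. Since $ff^T$ is bounded and Lipschitz in $\eta$, the same argument gives $\|\hat V_{AA}-V_{AA}\|=o_p(1)$. With $\hat A=\supp(\hat\theta)$ and $u$ padded with zeros, put
\[
\hat\sigma_u^2=u_{\hat A}^T\hat H_{\hat A\hat A}^{-1}\hat V_{\hat A\hat A}\hat H_{\hat A\hat A}^{-1}u_{\hat A},
\]
using the Moore--Penrose inverse if necessary. Because $\hat H$ is block diagonal, only the blocks in which $u$ is nonzero enter this expression. Under the hypotheses of Theorem \ref{t2}, those blocks are selected correctly w.h.p. Hence $\hat\sigma_u^2-\sigma_u^2=o_p(1)$, and $\hat\sigma_u$ may replace $\sigma_u$ in that theorem.

\bigskip
\noindent{\large\bf References}
\begin{description}
\item Boucheron, S., Lugosi, G. \& Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\item Cai, T. T. \& Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Annals of Statistics} \textbf{45}, 615--646.

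\item Carey, V., Zeger, S. L. \& Diggle, P. (1993). Modelling multivariate binary data with alternating logistic regressions. \emph{Biometrika} \textbf{80}, 517--526.

\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. \& Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} \textbf{21}, C1--C68.

\item Fan, J. \& Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association} \textbf{96}, 1348--1360.

\item Fan, J., Liu, H., Sun, Q. \& Zhang, T. (2018). I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. \emph{Annals of Statistics} \textbf{46}, 814--841.

\item Fang, E. X., Ning, Y. \& Li, R. (2020). Test of significance for high-dimensional longitudinal data. \emph{Annals of Statistics} \textbf{48}, 2622--2645.

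\item Gao, X. \& Yi, G. Y. (2012). Simultaneous model selection and estimation for mean and association structures with clustered binary data. arXiv:1208.4379.

\item Gauss, J. \& Nagler, T. (2026). Asymptotics for estimating a diverging number of parameters -- with and without sparsity. arXiv:2411.17395, version of August 2026.

\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} \textbf{58}, 13--30.

\item Huang, J. \& Zhang, C.-H. (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. \emph{Journal of Machine Learning Research} \textbf{13}, 1839--1864.

\item Ingster, Y. I., Tsybakov, A. B. \& Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electronic Journal of Statistics} \textbf{4}, 1476--1526.

\item Koltchinskii, V. \& Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

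\item Kuk, A. Y. C. (2004). Permutation invariance of alternating logistic regression for multivariate binary data. \emph{Biometrika} \textbf{91}, 758--761.

\item Liang, K.-Y. \& Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} \textbf{73}, 13--22.

\item Lin, L., Su, F., Mou, W., Ding, P. \& Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

\item Loh, P.-L. \& Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Annals of Statistics} \textbf{40}, 1637--1664.

\item Loh, P.-L. \& Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Annals of Statistics} \textbf{45}, 2455--2482.

\item Ma, Y., Wang, H. \& Jiang, X. (2025). Penalized weighted GEEs for high-dimensional longitudinal data with informative cluster size. arXiv:2501.00839.

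\item Negahban, S. N., Ravikumar, P., Wainwright, M. J. \& Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. \emph{Statistical Science} \textbf{27}, 538--557.

\item Nekipelov, D., Semenova, V. \& Syrgkanis, V. (2022). Regularised orthogonal machine learning for nonlinear semiparametric models. \emph{Econometrics Journal} \textbf{25}, 233--255.

\item Palmgren, J. (1989). Regression models for bivariate binary responses. Technical Report 101, Department of Biostatistics, University of Washington.

\item Prentice, R. L. (1988). Correlated binary regression with covariates specific to each binary observation. \emph{Biometrics} \textbf{44}, 1033--1048.

\item Ramshaw, L. (1989). Blossoms are polar forms. \emph{Computer Aided Geometric Design} \textbf{6}, 323--358.

\item Ren, Z., Sun, T., Zhang, C.-H. \& Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Annals of Statistics} \textbf{43}, 991--1026.

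\item Wainwright, M. J. (2019). \emph{High-Dimensional Statistics}. Cambridge University Press.

\item Wang, L., Zhou, J. \& Qu, A. (2012). Penalized generalized estimating equations for high-dimensional longitudinal data analysis. \emph{Biometrics} \textbf{68}, 353--360.

\item Xia, L. \& Shojaie, A. (2022). Statistical inference for high-dimensional generalized estimating equations. arXiv:2207.11686.

\item Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. \emph{Journal of Machine Learning Research} \textbf{11}, 1081--1107.

\item Zou, H. \& Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{Annals of Statistics} \textbf{36}, 1509--1533.
\end{description}
\end{document}
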